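# Optimal Cycles in Tallying Bandits Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tallying bandit, the loss of an action is a function of how often it was played in the last $m$ timesteps. Malik, Li and Singh learn such problems by competing with cyclic policies, which approximate the optimal policy. We ask how long a cycle must be before this approximation becomes exact. With three actions the worst-case answer is $2^{\Theta(m)}$, although an instance has only $3m$ parameters. Below this length, every cycle of length $L$ can be forced to lose $1/(L\,\mathrm{poly}(m))$ per timestep, and this persists under arbitrary inverse polynomial perturbations of the losses. We also prove that exact planning with three actions is PSPACE-complete. Both results come from a simulation theorem: the optimal cycles of a three-action tallying bandit can encode any corridor tiling system of width $\Theta(m)$ over a fixed alphabet.

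## 1 Introduction

A recommendation changes the appetite of the person who receives it, so a good recommender may have to rotate through several kinds of content. The *tallying bandit* of Malik, Li and Singh [MLS22] is a simple model of this effect. Each of $K$ actions has a loss that depends only on its own number of plays in the last $m$ timesteps. Performance is measured by the complete policy regret (CPR), which compares the player with the best of all action sequences.

The tallying restriction reduces the number of unknowns from $K^m$ to $mK$, and this makes statistically efficient learning possible. It is less clear what the restriction does to the optimal policy. The algorithm of [MLS22] avoids the issue by restricting attention to cycles of length $\sqrt T$, where $T$ is the horizon, and paying for the approximation. One might expect that counts are too crude to reward intricate behavior, so that some cycle of length polynomial in $m$ and $K$ is already optimal. We show that this is false.

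- We construct three-action instances in which every optimal cycle has length $2^{\Omega(m)}$. This matches the elementary upper bound $3^{m-1}$ up to the constant in the exponent. The instances fill a ball of inverse polynomial radius.
- On these instances, the $1/L$ rate at which cycles of length $L$ approach optimality is tight, up to a factor $\mathrm{poly}(m)$, simultaneously for all $L\le 2^{\Omega(m)}$.
- We prove that deciding whether the optimal loss is below a threshold is PSPACE-complete, even with three actions and losses of $O(\log m)$ bits.

## 2 Problem Formulation

### 2.1 Tallying Bandits & Complete Policy Regret

Let $\mathcal X$ be a set of $K$ actions. A tallying bandit with memory $m$ is given by a *table* of values $h_x(y)\in[0,1]$, for $x\in\mathcal X$ and $1\le y\le m$. The *tally* $y_t$ is the number of timesteps $t'\in(t-m,t]$ with $a_{t'}=a_t$, and the expected loss at time $t$ is $h_{a_t}(y_t)$.

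Let $\mathrm{OPT}_T$ be the least total loss of a sequence of $T$ actions, starting from the empty history. The CPR of a sequence is its total loss minus $\mathrm{OPT}_T$. Our results hold when $h$ is known, so the feedback model plays no role.

### 2.2 Cyclic Policies

An *$L$-cycle* is a sequence $a\in\mathcal X^{\mathbb Z}$ with $a_{t+L}=a_t$. Write $\mu_h(a)$ for its average loss per timestep, and $\mu_h^\star$ for the infimum over all cycles. We use the same notation for tables with arbitrary real entries. The following facts are essentially contained in [MLS22, ABGK22], and Appendix D gives the short proof.

**Proposition 1.** *For every tallying bandit:*

*(a) Some cycle of length at most $K^{m-1}$ attains $\mu_h^\star$.*

*(b) Any $T$ consecutive actions, after any history, lose at least $T\mu_h^\star-m$. Moreover $\mathrm{OPT}_T\le T\mu^\star_h+m$.*

*(c) For every $L$, some $L$-cycle satisfies $\mu_h(a)\le\mu_h^\star+m/L$.*

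None of this uses the tallying structure. It holds for every loss that is a fixed function of the last $m$ actions. Such a loss can easily force an exponentially long cycle, since it has $K^m$ entries with which to describe one. A tallying table has only $mK$ entries, and each action sees only its own count. Indeed, the tallying examples of [MLS22] are all analyzed with cycles of length at most $m$. This leads to our question.

> *Does the tallying restriction make optimal behavior simple? In particular, how long can the shortest optimal cycle be?*

## 3 Corridor Tilings

We answer the question by simulating a standard model of space-bounded computation [Chl86].

**Definition 1.** A *tiling system* of width $w\ge2$ over $\Sigma=\{0,\dots,S-1\}$ consists of relations $V_1,\dots,V_w,W_1,\dots,W_{w-1}\subseteq\Sigma^2$. A *tiling* of an interval of rows assigns a symbol $s(t,j)$ to each row $t$ and column $1\le j\le w$, so that
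$$(s(t,j),s(t+1,j))\in V_j,\qquad (s(t,j),s(t,j+1))\in W_j$$
whenever both cells exist. A tiling of all rows $t\in\mathbb Z$ has *period* $P$ if $s(t+P,j)=s(t,j)$ throughout.

A condition on a single symbol in column $j$ can be included in $V_j$.

**Example 1 (a counter).** Fix $b$ adjacent columns and an integer $0\le\beta<2^b$. A symbol consists of three bits: a digit $x$, a carry $\chi$ and a flag $\zeta$. We impose the following conditions.

- The first column has $\chi=1$. Each later carry equals $x\chi$ of the preceding column.
- All flags in a row agree, and the last column has $\zeta=x\chi$.
- If $\zeta=0$, the digit in the next row is $x\oplus\chi$. If $\zeta=1$, it is the corresponding binary digit of $\beta$.

A row is determined by the number that its digits represent. This number counts up to $2^b-1$, where the flag is raised, and then returns to $\beta$. After at most $2^b$ rows it is periodic, with least period $2^b-\beta$.

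## 4 Main Results

### 4.1 The Length of Optimal Cycles

**Theorem 1.** *There are constants $\gamma,C>0$ such that, for every $m$ in an infinite arithmetic progression, some three-action table $h$ with memory $m$ has the following property. For every table $h'$ with $\|h'-h\|_\infty\le m^{-C}$, every $L\le2^{\gamma m}$ and every $L$-cycle $a$,*
$$\mu_{h'}(a)\ \ge\ \mu^\star_{h'}+\frac{m^{-C}}{L}.$$

The proof is in Appendix B. Together with Proposition 1(a), it shows that the worst-case length of a shortest optimal cycle is $2^{\Theta(m)}$ along this progression.

The same length is needed for every fixed $K>3$. Divide $h$ by $2m$ and give the new actions loss 1. Replacing one new action per period by an old one then saves at least $1/2$ per period, so optimal cycles never use the new actions.

**Tightness of Cyclic Approximation.** By Theorem 1 and Proposition 1(b), a policy that repeats any word of length $L\le2^{\gamma m}$ has CPR at least
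$$m^{-C}\lfloor T/L\rfloor-3m.$$
The three terms $m$ account for the empty initial history, the incomplete last period and the comparator. Take $T=\lfloor 2^{2\gamma m}\rfloor$. Then *every* cyclic policy of period at most $\sqrt T$ has CPR at least $\sqrt T/\mathrm{polylog}(T)$. In this regime, the $(m+1)\sqrt T$ approximation error in [MLS22, Lemma 3] is tight up to logarithms, even if the period is tuned to the instance.

**Robustness.** The long cycles do not depend on exact ties. They survive rounding, random perturbation and estimation error of a sufficiently small inverse polynomial size.

### 4.2 The Complexity of Exact Planning

Here the input lists all $mK$ rational entries of the table.

**Theorem 2.** *Given $h$ and a rational $\alpha$, deciding whether $\mu_h^\star\le\alpha$ is PSPACE-complete. So is deciding whether $\mathrm{OPT}_T\le\alpha$, with $T$ written in binary. Hardness holds for three actions, with all losses multiples of $1/(100m^6)$.*

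The proof is in Appendix C. The memory in the reduction is linear in the space of the simulated machine. Hence a $2^{o(m)}$-time exact planner for three actions would decide every deterministic linear-space language in subexponential time. For comparison, Karp's algorithm [Kar78] plans in time $2^{O(m)}$.

### 4.3 The Simulation

**Theorem 3.** *Fix $S\ge2$ and let $B=536S^4+1$. Given a tiling system of width $w$ over $S$ symbols, one can compute in polynomial time a rational $\bar\rho$ and a three-action table $h$ with memory $m=(10w+6)B+1$. Its entries are multiples of $1/(100m^6)$ in $[1/4,3/4]$, and:*

*(a) If the system has a periodic tiling, then some cycle has average loss $\bar\rho$.*

*(b) Every $L$-cycle satisfies either $\mu_h(a)\ge\bar\rho+m^{-7}/L$ or $\mu_h(a)=\bar\rho$. In the second case the system has a tiling of period at most $L$.*

The proof, in Appendix A, has three steps.

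First, one action serves as a clock, which the losses force to be played in regularly spaced bursts. The other two actions are penalized according to the parity of their tallies. Between bursts, the player must therefore replay each action as it leaves the window. This turns the window into a queue of blocks, on which we can impose arbitrary costs for the number of ones in $n$ and in $n+1$ consecutive blocks.

Second, we choose those costs so that the high-order part of the count follows a fixed trapezoidal wave. On its slopes, the count identifies a column of the tiling.

Third, the low-order part of the count records pairs of adjacent symbols. A block has the same contents when it enters and when it leaves the queue, which forces these pairs to be consistent.

**Limitations.** We have not optimized constants, and our $\gamma$ is roughly $10^{-8}$. The losses in the construction are not monotone. Theorem 2 concerns exact planning: by Proposition 1(c), inverse polynomial accuracy always has a witness of polynomial length.

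## 5 Related Work

**Tallying & Congested Bandits.** The model and its cyclic approximation are due to [MLS22]. Their lower bound uses the fact that replaying the action that leaves the window keeps a tally fixed, which is also the starting point of our queue. Awasthi et al. [ABGK22] study monotone losses, and plan by finding an optimal mean cycle in the exponentially large state graph. Malik et al. [MILS23] study weighted tallies under a condition that makes a constant policy nearly optimal. These papers do not give superpolynomial lower bounds on the length of optimal cycles.

**Cyclic Approximation in Other Bandit Models.** Laforgue et al. [LCCG22] and Clerici et al. [LCB23] prove analogues of Proposition 1(c), with tightness examples. In those examples a particular choice of block is suboptimal, while another cycle of linear length is optimal. Theorem 1 bounds all cycles up to exponential length on a single instance.

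**Periodic Scheduling.** PSPACE-completeness of periodic problems goes back to Orlin [Orl81], and was shown for cyclic routing by Ho and Ouaknine [HO15]. Blocking bandits inherit hardness from pinwheel scheduling [BSSS19], which was recently proved NP-hard [KM26] and PSPACE-complete [FKM+26]. These scheduling constructions use a growing number of tasks with individual deadlines. We have three actions that share one window.

**Ground States & Ergodic Optimization.** Encoding tilings in the minimizers of a sum of local penalties is a familiar idea, see for example [GI09]. So is the use of distinct primes to force long periods [SM73]. Our contribution is to realize these devices with three counts. Hunt and Ott [HO96] gave evidence that optimal orbits of chaotic maps typically have low period, and Bochi and Zhang [BZ16] study typical periodicity through de Bruijn graphs. Theorem 1 shows that, for tallying losses, small perturbations need not produce a short optimal orbit.

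## 6 Discussion

The tallying restriction makes the number of unknown parameters polynomial. We have shown that it leaves optimal cycles exponentially long, and exact planning PSPACE-complete. Approximation is therefore unavoidable for any method based on short cycles.

Our construction uses three actions, and we make no claim about two. It also leaves two questions unanswered. Can optimal cycles be exponentially long when all losses are monotone, as in congested bandits? And when $K$ grows with $m$, is the worst-case length $K^{\Theta(m)}$ or only $2^{\Theta(m)}$?

## Appendix A. Analysis of the Simulation

We describe the construction and state four lemmas. We then deduce Theorem 3, and finally prove the lemmas. The actions are $0$, $1$ and $\star$. All intervals are sets of integers. Put
$$k=2w+1,\quad n=5k,\quad R=4S^4,\quad U=128R,\quad B=U+6R+1,$$
$$M=(n+1)B,\quad m=M+1,\quad \Lambda=M+B.$$

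**Laps.** A *lap* of a cycle starts at a play of $\star$ with tally 1, and ends just before the next such play. The $M$ timesteps before a lap contain no $\star$, and neither do its last $M$ timesteps. In particular, a lap lasts at least $m$ timesteps.

A lap is *regular* if it consists of $B$ stars followed by a binary word of length $M$. A regular lap is *clean* if the first $nB$ letters of this word repeat the $nB$ letters just before the lap, and contain an even number of ones. For a clean lap, let $p$ be the number of ones in these $nB$ letters, and $q$ the number in the whole word.

**Lemma 1.** *Given $f,f':[0,M]\to[0,m]$, one can compute in polynomial time an integer table $H$ with $|H|\le25m^6$ such that:*

*(a) a clean lap has total loss $f(p)+f'(q)$;*

*(b) any other lap, of duration $D$, has total loss at least $3D$;*

*(c) a cycle with no laps has average loss at least 3.*

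Cut the binary word of a clean lap into $n+1$ blocks of length $B$. If the next lap is clean, it drops the first block and appends a new one. Along consecutive clean laps we can therefore number the blocks so that lap $i$ holds blocks $i+1,\dots,i+n+1$. If $c_j\in[0,B]$ is the number of ones in block $j$, then
$$p_i=c_{i+1}+\dots+c_{i+n},\qquad q_i=p_i+c_{i+n+1}=p_{i+1}+c_{i+1}.\tag{1}$$
Conversely, every periodic sequence $c$ in $[0,B]$ with all $p_i$ even comes from a cycle of clean laps, by taking the blocks $1^{c_j}0^{B-c_j}$.

**Admissible Counts.** For integers $r,j$ and $\sigma\in\Sigma$, define the even number
$$\phi_{r,j}(\sigma)=2\sigma S^{(r\bmod2)+2(j\bmod2)}\in[0,R/2).$$
For even $r$ put $\lambda(r,j)=j$ and $\kappa(r,j)=j+1$. For odd $r$ put $\lambda(r,j)=\kappa(r,j)=k-j$. Define
$$\begin{aligned}
P_{\lambda(r,j)}&=\{\phi_{r+1,j}(\sigma')-\phi_{r,j}(\sigma):(\sigma,\sigma')\in V_j\}&&(1\le j\le w),\\
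Q_{\kappa(r,j)}&=\{\phi_{r+1,j+1}(\sigma')-\phi_{r,j}(\sigma):(\sigma,\sigma')\in W_j\}&&(1\le j<w).
\end{aligned}$$
These sets depend on $r$ only through its parity, and lie in $(-R,R)$. Complete the list with
$$P_0=P_k=\{0\},\qquad Q_1=Q_k=(-R,5R),\qquad Q_{w+1}=(3R,5R).$$
Each of $P_0,\dots,P_k$ and $Q_1,\dots,Q_k$ is now defined exactly once.

Let $p^\circ=nR+2kU+20R$. Call $p$, respectively $q$, *admissible* if
$$p=p^\circ+U\lambda+u\ \text{ with }u\in P_\lambda,\qquad q=p^\circ+R+U\kappa+v\ \text{ with }v\in Q_\kappa.$$
These representations are unique, and every admissible $p$ is even.

An index $i$ is *good* if $p_i$ and $q_i$ are admissible. It then has values $\lambda_i,u_i,\kappa_i,v_i$. A good index is a *bottom* if $\lambda_i=0$, a *top* if $\lambda_i=k$, and *moving* otherwise. A *frame* is a set of $6k$ consecutive indices. An interval is *tight* if all its indices are good and each frame inside it has exactly $2k-2$ moving indices.

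The wave that we intend to force is the $6k$-periodic sequence
$$\lambda_i^\circ=\begin{cases}i&0\le i\le k,\\ k&k\le i\le3k,\\ 4k-i&3k\le i\le4k,\\ 0&4k\le i\le6k,\end{cases}\qquad\text{with}\quad \kappa_i^\circ=\max\{1,\lambda_i^\circ,\lambda^\circ_{i+1}\}.$$
Put $i(r,j)=3nr+j$. Since $3n\equiv3k\pmod{6k}$, we have $\lambda^\circ_{i(r,j)}=\lambda(r,j)$ and $\kappa^\circ_{i(r,j)}=\kappa(r,j)$ for $0\le j<k$.

The next three lemmas concern integer sequences $c$ in $[0,B]$, with $p_i,q_i$ given by (1).

**Lemma 2.** *(a) A frame of good indices has at least $2k-2$ moving indices.*

*(b) Let $I$ be tight, with at least $40k$ indices. After a translation of the indices, $\lambda_i=\lambda^\circ_i$ for all $i\in I$ at distance at least $7k$ from its ends.*

**Lemma 3.** *Suppose every index of an interval $I$ is good and has $\lambda_i=\lambda_i^\circ$. Then there is a tiling $s$ of an interval of rows such that*
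$$u_{i(r,j)}=\phi_{r+1,j}\big(s(r-j+1,j)\big)-\phi_{r,j}\big(s(r-j,j)\big)$$
*whenever $1\le j\le w$ and $i(r,j)\in I$ is at distance at least $m^2$ from its ends. If $I=\mathbb Z$ and $(p_i,q_i)$ has period $J$, then $s$ has period $2J$.*

**Lemma 4.** *If there is a periodic tiling, then $\mathbb Z$ is tight for some periodic sequence $c$.*

### A.1 Proof of Theorem 3

Apply Lemma 1 with the following costs. For admissible $p$, let $f(p)=\mathbb I(0<\lambda<k)$. For admissible $q$, let $f'(q)=0$. All other values of $f$ and $f'$ are $2k$. Set
$$\rho=\frac{2k-2}{6k\Lambda},\qquad h=\frac12+\frac{H}{100m^6},\qquad \bar\rho=\frac12+\frac{\rho}{100m^6}.$$
Call a cycle *perfect* if it consists of clean laps and $\mathbb Z$ is tight. For an $L$-cycle $a$, define its excess $E=L(\mu_H(a)-\rho)$. If $a$ has no laps, then $E\ge2L$.

Otherwise, define the *charge* of a lap of duration $D$ to be its $H$-loss minus $\rho(D-\Lambda)$. By Lemma 1:

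- a clean lap with a good index has charge 1 if it is moving, and 0 otherwise;
- any other clean lap has charge at least $2k$;
- an unclean lap has charge at least $2D\ge D+2k$.

The *slack* of a frame of laps is its total charge minus $2k-2$. A frame that is clean and tight has slack 0. By Lemma 2(a), every other frame has slack at least 1. The slack is also at least the total duration of the unclean laps in the frame.

Suppose a period contains $J$ laps. Their total charge is $E+\rho\Lambda J$, and each lap belongs to $6k$ frames. Hence
$$\sum_{\text{frames starting in one period}}\text{slack}\ =\ 6kE.\tag{2}$$
So $E=0$ for a perfect cycle, and $E\ge1/(6k)$ for any other cycle. As $m\ge600k$, the latter gives $\mu_h(a)\ge\bar\rho+m^{-7}/L$.

By Lemmas 2(b) and 3, a perfect $L$-cycle yields a tiling of period $2J\le L$. This proves (b). By Lemma 4, a periodic tiling yields a perfect cycle, which proves (a). ∎

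### A.2 Proof of Lemma 1

We take $H=16m^5H^{(1)}+4m^4H^{(2)}+H^{(3)}$ and define the three tables in turn.

**The Clock.** Let $H^{(1)}_0=H^{(1)}_1=1$ and
$$H^{(1)}_\star(y)=1-2\,\mathbb I(y\le B)-nB\,\mathbb I(y=1).$$
Consider a lap of duration $D=M+d$, with $\ell$ stars of tally at most $B$. Its $H^{(1)}$-loss is $d+B-2\ell$. All its stars lie in its first $d$ timesteps. Also, any $m$ consecutive timesteps contain at most $B$ stars of tally at most $B$. Thus $\ell\le\min\{d,B\lceil d/m\rceil\}$.

If $d\le m$, the loss $(d-\ell)+(B-\ell)$ is zero for a regular lap and at least 1 otherwise. If $d>m$, then $\ell\le2Bd/m\le d/4$, so the loss is at least $d/2$. Hence every irregular lap has $H^{(1)}$-loss at least $D/(2m)$. A cycle without laps has average $H^{(1)}$-loss at least $1-2B/m\ge1/2$.

**Copying.** Let
$$H^{(2)}_1(y)=\mathbb I(y-1\text{ odd}),\quad H^{(2)}_0(y)=\mathbb I(nB-y+1\text{ odd}),\quad H^{(2)}_\star(y)=-\tfrac{B-1}2\,\mathbb I(y=1).$$
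Place a regular lap at times $1,\dots,\Lambda$, and let $N(t)$ count the ones at times $t-M,\dots,t-1$. For $B+1\le t\le M+1$, these times hold $B$ stars, $N(t)$ ones and $nB-N(t)$ zeros. So at each time $B+1\le t\le M$, either binary action pays $\mathbb I(N(t)\text{ odd})$.

During the last $B$ timesteps, the letters dropped from $[t-M,t-1]$ are stars. With $N=N(M+1)$, the ones played there pay the parities of $N,N+1,\dots$, and the zeros pay the parities of $N,N-1,\dots$. Since $B$ is odd, exactly one of these lists has odd length. Their total is therefore $(B-1)/2+\mathbb I(N\text{ odd})$. The $H^{(2)}$-loss of the lap is thus
$$\#\{t\in[B+1,M+1]:N(t)\text{ odd}\}.$$
For $B+1\le t\le M$ we have $N(t+1)-N(t)=a_t-a_{t-M}\in\{-1,0,1\}$. So this loss vanishes exactly when $N(t)$ is constant and even on $[B+1,M+1]$, that is, exactly when the lap is clean.

**The Prescribed Costs.** Put $\Delta(N)=f'(N+1)-f'(N)$ and $\theta(p)=f(p)+f'(p)-p\Delta(p)$, so that $|\theta|\le2m^2$. We choose $z:[0,M-1]\to\mathbb Z$, vanishing at even arguments, such that
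$$z(p+1)+z(p+3)+\dots+z(p+B-2)=\theta(p)\quad\text{for every even }p\in[0,nB].$$
To do so, set $z(1)=\theta(0)$ and $z(3)=\dots=z(B-2)=0$. Continue with $z(p+B)=z(p+1)+\theta(p+2)-\theta(p)$ for even $p\le nB-2$, and set unused values to zero. Each value takes at most $M/2$ steps of this recursion, so $|z|\le2m^3$.

For $y\le M$ let $H_1^{(3)}(y)=\Delta(y-1)+z(y-1)$ and $H^{(3)}_0(y)=z(M-y)$. All other entries are zero, so $|H^{(3)}|\le3m^3$.

In a clean lap, each of the $p$ copied ones pays $\Delta(p)$, and each copied zero pays $z(p+B-1)=0$. In the last block, the ones pay $\Delta(N)+z(N)$ for $p\le N<q$, and the zeros pay $z(N)$ for $q\le N<p+B$. The total is
$$p\Delta(p)+f'(q)-f'(p)+\theta(p)=f(p)+f'(q).$$

This proves (a). A regular lap that is not clean has $H$-loss at least $4m^4-3m^4\ge3D$. An irregular lap has $H^{(2)}$-loss at least $-D$, so its $H$-loss is at least $D(8m^4-4m^4-3m^3)\ge3D$. This proves (b). Without laps, the average loss is at least $8m^5-3m^3\ge3$, which proves (c). Finally $|H^{(1)}|,|H^{(2)}|\le m$, so $|H|\le25m^6$. ∎

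### A.3 Proof of Lemma 2

Let $I$ be an interval of at least $6k$ good indices. Write $b_j=\mathbb I(c_j\ge U/2)$ and $\epsilon_j=c_j-R-Ub_j$. By (1),
$$c_{i+n+1}=R+U(\kappa_i-\lambda_i)+(v_i-u_i),\qquad v_i-u_i\in(-2R,6R).$$
The bounds $0\le c_{i+n+1}\le B$ force $\kappa_i-\lambda_i\in\{0,1\}$. The same reasoning applies to $c_{i+1}=q_i-p_{i+1}$. Therefore
$$\begin{aligned}
b_{i+n+1}&=\kappa_i-\lambda_i,&\epsilon_{i+n+1}&=v_i-u_i&&(i\in I),\\
b_{i+1}&=\kappa_i-\lambda_{i+1},&\epsilon_{i+1}&=v_i-u_{i+1}&&(i,i+1\in I).
\end{aligned}\tag{3}$$
In particular $\lambda_{i+1}-\lambda_i=b_{i+n+1}-b_{i+1}$. So there is an integer $\omega$ such that
$$b_{i+1}+\dots+b_{i+n}=\lambda_i+2k+\omega\quad\text{for all }i\in I.\tag{4}$$
Choose $i$ with $[i,i+n]\subseteq I$ and substitute (4) into the sum defining $p_i$. This gives $U\omega=20R+u_i-\sum_{j=1}^n\epsilon_{i+j}$. Hence $|U\omega|<21R+30kR\le111wR$, and so $|\omega|<w$.

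Since $1\le\kappa_i\le k$, a bottom has $b_{i+n+1}=1$ and a top has $b_{i+n+1}=0$. If $i$ is a bottom, each bottom of $I$ in $[i-n,i-1]$ therefore contributes a distinct one to the sum (4). If $i$ is a top, each top in that range contributes a distinct zero. Consequently,
$$\text{any }n+1\text{ consecutive indices of }I\text{ include at most }2k+\omega+1\text{ bottoms and }2k-\omega+1\text{ tops.}\tag{5}$$

**Part (a).** A *crossing* is a maximal run of moving indices whose two neighbors are a bottom and a top. It has length at least $k-1$. Count the crossings that lie in a given frame together with both their neighbors.

- If there are at least two, the frame has at least $2k-2$ moving indices.
- If there is exactly one, it separates the bottoms from the tops, and each side has at most $n$ indices. By (5), at most $4k+2$ indices are not moving, so at least $2k-2$ are moving.
- If there is none, the frame does not contain both a bottom and a top. By (5), at most $(2k+|\omega|+1)+(k-1)<4k$ indices are not moving. So strictly more than $2k-2$ are moving.

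**Part (b).** Let $I$ be tight. Comparing consecutive frames shows that the set of moving indices is $6k$-periodic within $I$. By the last case above, every frame in $I$ contains a crossing with both its neighbors.

Take a crossing $X$, and suppose that the frame immediately after it lies in $I$. This frame ends with the moving indices $X+6k$. It also contains a crossing $X'$ with both its neighbors, which must be disjoint from $X+6k$. Hence $|X|=|X'|=k-1$, and the frame has no other moving indices. The remaining $4k+2$ indices form one run of bottoms and one run of tops. By (5), their lengths are exactly $2k+\omega+1$ and $2k-\omega+1$.

Repeat this argument with $X'$, and so on. At distance at least $7k$ from the ends of $I$, and after a translation, $\lambda_i$ is $6k$-periodic and equals
$$i\ \text{ on }[0,k],\quad k\ \text{ on }[k,3k-\omega],\quad 4k-\omega-i\ \text{ on }[3k-\omega,4k-\omega],\quad 0\ \text{ on }[4k-\omega,6k].$$
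For such a wave, (3) and $1\le\kappa_i\le k$ give $\kappa_i=\max\{1,\lambda_i,\lambda_{i+1}\}$.

It remains to show that $\omega=0$. By (3), $v_i-u_i=v_{i+n}-u_{i+n+1}$. Recall that $u$ vanishes at bottoms and tops. Applying the identity three times gives
$$v_i-u_i=v_{i+3n}-u_{i+3n+1}\quad\text{if none of }i+n,\ i+n+1,\ i+2n,\ i+2n+1\text{ is moving.}\tag{6}$$
Take $i\equiv w\pmod{6k}$ with $[i,i+3n+1]$ inside the range where the wave is known. This is possible because $|I|\ge40k$. The four indices in (6) are congruent to $5k+w$, $5k+w+1$, $4k+w$ and $4k+w+1$, so they are bottoms.

We have $\kappa_i=w+1$, so the left side of (6) exceeds $2R$. On the other hand $i+3n\equiv3k+w$, so $\kappa_{i+3n}=w+1-\omega\in[2,k-1]$. If $\omega\ne0$, then $v_{i+3n}<R$ and the right side is less than $2R$. Thus $\omega=0$. ∎

### A.4 Proof of Lemma 3

By (3), $\kappa_i=\kappa_i^\circ$ whenever $i,i+1\in I$. Form a graph on the vertices $(r,j)$ with $1\le j\le w$, and two kinds of edges:

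- a vertical edge from $(r,j)$ to $(r+1,j)$, labelled $u_{i(r,j)}$;
- for $j<w$, a slanted edge from $(r,j)$ to $(r+1,j+1)$, labelled $v_{i(r,j)}$.

By the definitions of $P$ and $Q$, each label has the form $\phi_{\rm head}(\sigma')-\phi_{\rm tail}(\sigma)$, with $(\sigma,\sigma')$ in $V_j$ or $W_j$ respectively. We use the elementary fact that
$$\textstyle\sum_{l=0}^3d_lS^l=0\ \text{ with integers }|d_l|<S\quad\Longrightarrow\quad d_0=d_1=d_2=d_3=0.\tag{7}$$
The two ends of an edge use different powers of $S$, so the pair $(\sigma,\sigma')$ is unique. Thus each edge proposes a symbol for each of its ends.

For $i=i(r,j)$ with $1\le j<w$, the four indices in (6) lie modulo $6k$ in $[4k,6k]$ if $r$ is even, and in $[k,3k]$ if $r$ is odd. So (6) applies and gives
$$v_{i(r,j)}+u_{i(r+1,j+1)}=u_{i(r,j)}+v_{i(r+1,j)}.$$
These are the four edges of the square with corners $(r,j)$, $(r+1,j)$, $(r+1,j+1)$ and $(r+2,j+1)$. The corners use four different powers of $S$. By (7), the two edges at each corner propose the same symbol.

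Every vertex meets both a vertical and a slanted edge, and any such pair of edges lies in a common square. Hence all proposals at $(r,j)$ agree. Call their value $s(r-j,j)$. The vertical edges then give the constraints $V_j$, and the slanted edges give the constraints $W_j$.

The squares needed for two consecutive rows involve a range of fewer than $m^2$ indices, which accounts for the margin. If $(p_i,q_i)$ has period $J$, then adding $2J$ to $r$ preserves all labels and parities, and hence preserves $s$. ∎

### A.5 Proof of Lemma 4

Let $s$ be a periodic tiling. Define $\Phi(r,j)$ for $0\le j\le k$ by
$$\Phi(r,0)=0,\qquad\Phi(r,j)=\phi_{r,j}(s(r-j,j))\ \ (1\le j\le w),\qquad\Phi(r,k-j)=-\Phi(-r,j)\ \ (0\le j\le w).$$
The right half thus holds a reversed copy of the tiling, and $|\Phi|<R/2$.

Every integer has a unique form $i=6k\nu+n\tau+j$ with $0\le\nu\le4$, $\tau\in\mathbb Z$ and $0\le j<k$. Put $\psi_i=\Phi(\lceil\tau/3\rceil,j)$. Let $b_i=1$ if $i$ is congruent modulo $6k$ to an element of $[3k+1,6k]$, and $b_i=0$ otherwise. Define
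$$c_i=R+Ub_i+4R\,\mathbb I(i\equiv w+1\bmod k)+\psi_i-\psi_{i-1}.$$
This sequence is periodic and lies in $[0,B]$.

Direct counting gives $b_{i+1}+\dots+b_{i+n}=2k+\lambda_i^\circ$ and $b_{i+n+1}=\kappa^\circ_i-\lambda^\circ_i$. Any $n$ consecutive indices contain five of the terms $4R$. Hence $p_i=p^\circ+U\lambda_i^\circ+u_i$ and $q_i=p^\circ+R+U\kappa_i^\circ+v_i$, where
$$u_i=\psi_{i+n}-\psi_i,\qquad v_i=\psi_{i+n+1}-\psi_i+4R\,\mathbb I(j=w).$$
It suffices to check that these values are admissible, because $\lambda^\circ$ has $2k-2$ moving indices per frame. Note that $v_i\in(-R,5R)$ always.

If $3\nmid\tau$, then $\lambda_i^\circ\in\{0,k\}$, $\kappa_i^\circ\in\{1,k\}$ and $u_i=0$, so $i$ is good.

If $\tau=3r$, then $\lambda_i^\circ=\lambda(r,j)$, $\kappa^\circ_i=\kappa(r,j)$, and
$$u_i=\Phi(r+1,j)-\Phi(r,j),\qquad v_i=\Phi(r+1,j+1)-\Phi(r,j)+4R\,\mathbb I(j=w).$$
For $j=0$ we have $u_i=0$. For $1\le j\le w$, the constraint $V_j$ gives $u_i\in P_{\lambda(r,j)}$. For $j>w$, both $u_i$ and $\lambda(r,j)$ equal their values at $(-r-1,k-j)$, a case already treated.

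For $j\in\{0,k-1\}$ we have $\kappa(r,j)\in\{1,k\}$. For $j=w$ we have $\kappa(r,j)=w+1$ and $v_i\in(3R,5R)$. For $1\le j<w$, the constraint $W_j$ gives $v_i\in Q_{\kappa(r,j)}$. For $w<j<k-1$, both $v_i$ and $\kappa(r,j)$ equal their values at $(-r-1,k-1-j)$. So every index is good. ∎

## Appendix B. Proof of Theorem 1

Take $S=8$. For a prime $\pi$, Example 1 with $b=\lceil\log_2\pi\rceil$ and $\beta=2^b-\pi$ is a counter of least period $\pi\ge2^{b/2}$. Place counters for $2,3,5,\dots$ side by side, for as long as they fit in $w$ columns. Impose no constraints between different counters, and force unused columns to hold the symbol 0.

Suppose that $w'$ columns are used. By Bertrand's postulate the next counter needs at most $w'+1$ columns, so $w'\ge w/2$. Periodic tilings exist, and each has period at least the product of the primes used, which is at least $2^{w/4}$. At most $w$ primes are used, so each is $O(w^2)$.

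Let $H$ and $h$ be the tables of Appendix A.1 for this system, and let $\gamma=1/(60B)$. Since $m\le14wB$, we have $2^{\gamma m}<2^{w/4}$. So no cycle of length at most $2^{\gamma m}$ is perfect. Theorem 3 now gives the result for $h'=h$.

To handle perturbations, let $e$ be a table with $|e|\le\eta$. Let $\bar e$ be the infimum of $\mu_e$ over perfect cycles, so that $|\bar e|\le\eta$ and
$$\mu^\star_{H+e}\le\rho+\bar e.\tag{8}$$
Below, $\mathrm{poly}(m)$ denotes a quantity bounded by a fixed power of $m$.

**Lemma 5.** *For this tiling system, a tight interval of $J$ clean laps has total $e$-loss at least $\bar e\Lambda J-\eta\,\mathrm{poly}(m)$.*

We prove the lemma in Appendix B.1. Let $a$ be an $L$-cycle with $L\le2^{\gamma m}$, so that its excess satisfies $E\ge1/(6k)$. We claim that
$$L\mu_e(a)\ge\bar eL-\eta\,\mathrm{poly}(m)\,E.\tag{9}$$
If $a$ has no laps, this follows from $E\ge2L$.

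Otherwise, by (2), between 1 and $6kE$ frames per period have positive slack, and the unclean laps occupy at most $E$ timesteps per period. Remove every lap that belongs to a frame of positive slack. This removes at most $(36k^2\Lambda+1)E$ timesteps per period, each of $e$-loss at least $\bar e-2\eta$. The remaining laps form at most $6kE$ tight intervals per period. Applying Lemma 5 to each of them proves (9).

Choose $\eta$ inverse polynomial in $m$, and small enough that the error term in (9) is at most $E/2$. By (8) and (9),
$$L\big(\mu_{H+e}(a)-\mu^\star_{H+e}\big)\ge E/2\ge1/(12k).$$
Taking $e=100m^6(h'-h)$ and $C$ sufficiently large completes the proof. ∎

### B.1 Proof of Lemma 5

The claim is trivial if $J\le\mathrm{poly}(m)$. We may also discard $\mathrm{poly}(m)$ laps at each end. Discard enough to cover the margins in Lemmas 2 and 3 and the rows before the counters become periodic. Call the remaining interval $I$, and translate so that $\lambda_i=\lambda^\circ_i$ on it. We may assume that $|I|$ exceeds any fixed power of $m$.

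**Periodicity of $p$.** We show that for each residue $j$ modulo $k$ there is a positive integer $\pi_j\le\mathrm{poly}(m)$ with
$$p_{i+6n\pi_j}=p_i\quad\text{whenever }i\equiv j\!\!\pmod k\text{ and both indices lie in }I.\tag{10}$$
If $i$ is not moving, then $p_i=p^\circ+U\lambda_i^\circ$, and (10) holds for any $\pi_j$ because $6k$ divides $6n$. This covers $j=0$.

If $i$ is moving and $1\le j\le w$, then $i=6k\nu+i(r,j)$ for some $r$ and $0\le\nu\le4$. Translation by $6k\nu$ preserves $\lambda^\circ$, so Lemma 3 expresses $u_i$ through two consecutive symbols in column $j$ of a tiling. Let $\pi_j$ be the prime of that column, or 1 if the column is unused. Adding $6n\pi_j$ to $i$ advances $2\pi_j$ rows, which proves (10).

For $j>w$, consider the reflected sequence $\tilde c_i=c_{4k+n+1-i}$. It has $\tilde p_i=p_{4k-i}$ and $\tilde q_i=q_{4k-i-1}$. Reflection thus preserves tightness apart from one endpoint, and it preserves the wave because $\lambda^\circ_{4k-i}=\lambda^\circ_i$. The previous case applied to $\tilde c$ gives (10) with $\pi_j=\pi_{k-j}$.

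**Periodicity of $q$.** By (1),
$$q_{i+n}-q_i=p_{i+n+1}-p_i.\tag{11}$$
Put $G_j=6n\pi_j\pi_{j+1}$. For $i\equiv j\pmod k$, the right side of (11) is unchanged by adding $G_j$ to $i$. Hence the integer $q_{i+G_j}-q_i$ is constant along each such class modulo $n$. Since $0\le q_i<m$ and $|I|>(m+2)G_j$, this integer is zero.

**Extension to a Perfect Cycle.** On the residue class $j$, extend $p$ to $\mathbb Z$ with period $6n\pi_j$, and extend $q$ with period $G_j$. At an index $i\equiv j$, each of the following conditions is unchanged by adding $G_j$ to $i$: equation (11), the bounds $0\le q_i-p_i\le B$, admissibility, and $\lambda_i=\lambda_i^\circ$. They therefore hold on all of $\mathbb Z$.

Define $c_{i+n+1}=q_i-p_i$ for all $i$. By (11), $p_{i+1}-p_i=c_{i+n+1}-c_{i+1}$. So (1), which holds in the middle of $I$, holds everywhere. We obtain a perfect cycle that has the given values $(p_i,q_i)$ on $I$. Its average $e$-loss per lap is at least $\bar e\Lambda$.

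As in the proof of Lemma 1, the pair $(p,q)$ determines how often each action is played at each tally in a clean lap. The $e$-loss of lap $i$ is thus a function of $(p_i,q_i)$, of magnitude at most $\Lambda\eta$. On the residue class $j$ it has period $G_j$. Its sum over $I$ therefore differs from $|I|$ times its average by at most $2\Lambda\eta\sum_jG_j=\eta\,\mathrm{poly}(m)$. ∎

## Appendix C. Proof of Theorem 2

**Membership.** By Proposition 1(a), it suffices to guess a closed walk of length at most $K^{m-1}$, one action at a time. We store only the initial and current $m-1$ actions, the length and the accumulated loss. For $\mathrm{OPT}_T$, we guess $T$ actions in the same way. Both procedures use polynomial space, and Savitch's theorem removes the nondeterminism.

**Hardness.** Fix a deterministic one-tape machine that runs in linear space. By padding, some such machine decides a PSPACE-complete language. Assume that after halting it idles with its head on cell 1. For an input $\xi$, choose $w=O(|\xi|)$ so that the machine uses at most $w$ cells and halts in fewer than $2^w$ steps.

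Start from Example 1 with $b=w$ and $\beta=0$. Add to each symbol in column $j$ the contents of tape cells $j-1$, $j$ and $j+1$, including the state if the head is present. The relations $W_j$ require overlapping triples to agree, and the two outer cells are fixed end markers. The relations $V_j$ require the following.

- If the flag is 0, then cell $j$ of the next row follows the machine's local rule.
- If the flag is 1, then cell $j$ of the next row is cell $j$ of the initial configuration on $\xi$. For $j=1$, the current cell must also show the accepting state.

The alphabet does not depend on $\xi$. In any tiling of all rows, flagged rows occur exactly $2^w$ apart. Each flagged row therefore displays the configuration after $2^w-1$ steps on input $\xi$. So a periodic tiling exists if and only if the machine accepts.

By Theorem 3 and Proposition 1(a), acceptance gives $\mu_h^\star=\bar\rho$, and rejection gives $\mu_h^\star\ge\bar\rho+m^{-7}3^{-m}$. This proves the first claim. For the second, take $T=3m^83^m$. By Proposition 1(b), acceptance gives $\mathrm{OPT}_T\le T\bar\rho+m$, and rejection gives $\mathrm{OPT}_T\ge T\bar\rho+2m$. ∎

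## Appendix D. Proof of Proposition 1

Cycles are closed walks in the graph whose vertices are words of $m-1$ actions, and the loss is a function of the edge taken. A closed walk decomposes into simple cycles, one of which has no larger mean. This proves (a).

The history before a word affects only its first $m-1$ losses. Comparing a word of length $T$ with its periodic repetition gives the first claim of (b). By averaging, for every $L$ an optimal cycle contains $L$ consecutive timesteps of total loss at most $L\mu_h^\star$. Playing these actions from the empty history, with $L=T$, gives the second claim of (b). Repeating them gives (c). ∎
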